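# Microscopic structure of a one-dimensional long-ranged Riesz gas at a hard wall

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the particles of a harmonically confined one-dimensional Riesz gas, with repulsive force $|r|^{-k-1}$, arrange themselves next to a hard wall that compresses the gas. We treat all $-2<k<1$, at fixed temperature and as the number of particles $N$ tends to infinity. For $0<k<1$ they freeze into a lattice with Gaussian vibrations. For $-2<k<0$ the closest particles form a Poisson process. For $-1<k<0$ this process lies inside a boundary layer whose profile solves a nonlocal Poisson–Boltzmann equation. For $-2<k<-1$, when a condensate on the wall coexists with a bulk, the number of condensed particles locks to the integer nearest to its mean-field value, except in narrow windows where it switches according to a Fermi law. This produces an oscillating second term in the left large deviations of the rightmost particle. For $-1<k<1$ and a suitably $N$-dependent temperature, we construct the Riesz analogue of the hard-edge process of random matrix theory and characterise it as a Gibbs state. In this range the limits are the same for all $C^1$ traps of at least linear growth whose equilibrium density is bounded away from the wall and has the generic divergence at it. The Gaussian statement also requires a convex $C^2$ trap.

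## 1. Introduction

Repulsive power-law forces govern plasmas, trapped ions and the spectra of random matrices. Their common one-dimensional model is the Riesz gas, with Boltzmann weight $e^{-\beta E}$ and energy

$$E=\sum_{i=1}^N\frac{x_i^2}{2}+\sum_{i<j}g(x_i-x_j),\qquad g(r)=\frac{|r|^{-k}}{k},\tag{1}$$

where $g(r)=-\ln|r|$ for $k=0$. The interaction is long-ranged for $-2<k<1$. Put

$$\gamma=\frac{k+1}{2},\qquad A_k=\frac{\sin\pi\gamma}{2\pi\gamma},\qquad L_N=N^{1/(k+2)} .$$

In units of $L_N$, the large-$N$ density is $A_k(l^2-x^2)^\gamma$ on $[-l,l]$, with $l$ fixed by normalisation [1].

Kethepalli, Kulkarni, Kundu, Majumdar, Mukamel and Schehr [2] studied this gas behind a hard wall at $wL_N$, with $w<l$. This is the gas conditioned on $x_{\max}\le wL_N$, so it controls the left tail of the rightmost particle [3]. (Their lengths are $|k|^{1/(k+2)}$ times ours.) They found that the density is singular at the wall. For *weakly long-ranged* interactions, $-1<k<1$, it diverges with exponent $\gamma-1$. For *strongly long-ranged* interactions, $-2<k\le-1$, it has an atom, which for $k<-1$ is separated from the bulk by a hole. The corresponding macroscopic problem in higher dimensions is studied in [4–6].

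The question addressed here is what these singularities are made of at the scale of individual particles. Two exponents are special. At $k=0$ the wall is a hard edge in the sense of random matrix theory. Ramírez and Rider [7] constructed its limit for all $\beta$, and Rider and Waters [8] proved universality for $\beta\ge1$ and polynomial potentials $V$ with $V(x^2)$ uniformly convex. At $k=-1$ the ordered particles interact only through their ordering [9].

To our knowledge, no microscopic limit at the wall was known for any other $k$ in $(-2,1)$. Existence and characterisation of long-ranged Riesz point processes is a central problem of the subject [10]. The bulk limit for $0<k<1$ is due to Boursier [11]; see also [12, 13]. Poisson limits for other weakly coupled gases are proved in [14, 15].

Section 2 states the results and Section 3 proves them. Section 4 concludes. The Appendix contains the macroscopic estimates.

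## 2. Summary of the results

Let $Y_1\le\dots\le Y_N$ be the distances to the wall in units of $L_N$. Their law $\mathbb P_N$ has weight

$$e^{-\theta H_N},\qquad H_N=\frac1N\sum_iV(Y_i)+\frac1{N^2}\sum_{i<j}g(Y_j-Y_i),\qquad Y_i\ge0 .\tag{2}$$

The gas (1) at fixed temperature corresponds to

$$V(y)=\tfrac12(y-w)^2,\qquad \theta=\beta N^{(k+4)/(k+2)} .\tag{3}$$

The equilibrium measure $\mu$ minimises $\mathcal E(\mu)=\int V\,d\mu+\frac12\iint g\,d\mu\, d\mu$ among probability measures on $[0,\infty)$. It is characterised by

$$\zeta:=V+g*\mu-\text{const}\ \ge0\ \text{ on }[0,\infty),\qquad \zeta=0\ \text{ on }\operatorname{supp}\mu .\tag{4}$$

We write $\mu_N=N^{-1}\sum_i\delta_{Y_i}$.

*Weakly long-ranged interactions $(-1<k<1)$.* Here we allow general traps and temperatures. Call $V\in C^1[0,\infty)$ **admissible** if $\liminf_{y\to\infty}V(y)/y>0$ and (4) holds for a compactly supported $\mu=\rho\,dy$ with

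$$\rho(y)\le Cy^{\gamma-1},\qquad \mu[0,y]\sim\sqrt F\,(y/c_k)^\gamma\quad(y\to0),\qquad c_k^{2\gamma}=\frac{\Gamma(1+\gamma)^3\,\Gamma(1-\gamma)}{\Gamma(1+2\gamma)},\tag{5}$$

for some $F>0$. The harmonic trap is admissible for every $w<l$, and then $F=\int V'd\mu$ is the scaled force on the wall (Appendix A.2). Define microscopic positions and an effective coupling by

$$X_j=(N^2F)^{1/(k+1)}\,Y_j,\qquad b_N=\theta F\,(N^2F)^{-1/(k+1)} .\tag{6}$$

Given the other particles, $0\le X_1\le\dots\le X_m\le X_{m+1}$ have weight

$$\exp\Big(-b\sum_{i<j\le m}g(X_j-X_i)-b\sum_{i\le m}U(X_i)\Big),\qquad U'(x)=v(x)+\sum_{j>m}(X_j-x)^{-k-1},\tag{7}$$

where $b=b_N$ and the external force is $v=V'/(NF)$. A **Gibbs state** at coupling $b$ is a law on infinite ordered sequences that satisfies (7) for every $m$ with $v=0$.

**Theorem 1.** *Let $-1<k<1$, let $V$ be admissible, and let $N\to\infty$ with $\theta/N\to\infty$. Then $b_NX_1$ converges in law to a unit exponential. Moreover:*

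**(a)** *If $b_N\to b\in(0,\infty)$, then $(X_j)$ converges in finite-dimensional distributions to a process $\mathcal B_{k,b}$. This is the only Gibbs state at coupling $b$ with $X_j\sim c_kj^{1/\gamma}$ almost surely.*

**(b)** *If $b_N\to\infty$, then $X_j\to\xi_j$ in probability. Here $0=\xi_1<\xi_2<\cdots$ is the only sequence with*

$$\xi_j\sim c_kj^{1/\gamma},\qquad \sum_{i\le r<j}(\xi_j-\xi_i)^{-k-1}=1\quad\text{for all }r\ge1 .\tag{8}$$

*If $V$ is also convex and $C^2$, then $\sqrt{b_N}\,(X_j-\mathbb EX_j)$ converge jointly to centred Gaussians $G_j$. For finitely supported $t$,*

$$\operatorname{Var}\sum_jt_jG_j=\sup_{u:\,u_1=0}\big[2\,t\cdot u-\mathcal D(u)\big],\qquad \mathcal D(u)=(k+1)\sum_{i<j}\frac{(u_i-u_j)^2}{(\xi_j-\xi_i)^{k+2}} .\tag{9}$$

**(c)** *If $b_N\to0$, then $(b_NX_j)$ converges to the unit Poisson process on $[0,\infty)$. With $n_*=b_N^{-(1+k)/(1-k)}$, the measure $n_*^{-1}\sum_j\delta_{b_NX_j/n_*}$ converges vaguely in probability to a density $\varrho$ that depends only on $k$. It satisfies*

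$$\ln\varrho(z)=-\int_0^\infty\big[g(z-z')-g(z')\big]\varrho(z')\,dz',\qquad \int_0^z\varrho\sim(z/c_k)^\gamma\quad(z\to\infty).\tag{10}$$

For $k=0$, the process $\mathcal B_{0,\beta}$ is, up to scale, the hard-edge limit of [7] with no power weight at the origin.

*Strongly long-ranged interactions $(-2<k\le-1)$.* Here we assume (3) and put $F=\int V'd\mu$.

**Theorem 2.** *For $-2<k\le-1$ and $w<l$, one has $F>0$, and $(\theta FY_j)$ converges to the unit Poisson process on $[0,\infty)$.*

Under (3), $b_N$ is proportional to $N^{k(k+3)/((k+1)(k+2))}$. Theorems 1 and 2 therefore give the following picture at fixed temperature, in the units of (1).

| Exponent | Particles next to the wall | Spacing |
|---|---|---|
| $0<k<1$ | lattice with Gaussian vibrations | $N^{-(k+3)/((k+1)(k+2))}$ |
| $k=0$ | hard-edge process | $N^{-3/2}$ |
| $-1<k<0$ | Poisson, inside the layer (10) | $N^{-(k+3)/(k+2)}$ |
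| $-2<k\le-1$ | Poisson, inside a condensate | $N^{-(k+3)/(k+2)}$ |

Now let $p=-k\in(1,2)$, and put

$$w_0=-\frac{2-p}{2(p-1)}\Big(\frac{2(p-1)}p\Big)^{1/(2-p)} .$$

Appendix A.3 shows that $\mu=\delta_0$ for $w\le w_0$; see also [5, Remark 2] on this collapse. For $w_0<w<l$ there are $0<y_0<y_-<y_+$ such that

$$\mu=D\,\delta_0+A_kR(y)^\gamma\Big(1-\frac{y_0}y\Big)\mathbf 1_{[y_-,y_+]}\,dy,\qquad R(y)=|(y-y_-)(y-y_+)|,\tag{11}$$

$$D=\frac{y_0\,(y_-y_+)^\gamma}{p-1},\qquad y_0=\frac p2\,\frac{\int_0^{y_-}t^2R(t)^{-\gamma-1}dt}{\int_0^{y_-}t\,R(t)^{-\gamma-1}dt}.\tag{12}$$

The weight $D(w)$ decreases strictly and continuously from 1 to 0.

The profile proposed in [2] is instead the case $y_0=y_-$ of (11). It gives the atom and the bulk different chemical potentials, so it is not the minimiser. The macroscopic jump of $D$ reported there therefore does not occur. We find instead a sharp transition each time one particle is transferred.

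To state it, put $s=2-p$ and $\|\phi\|^2=(p-1)\iint\phi(y)\phi(z)|y-z|^{-s}dy\,dz$. Define

$$\phi_*(z)=\mathbf 1_{(0,y_-)}(z)-(p-1)A_k\mathbf 1_{(y_-,y_+)}(z)\int_0^{y_-}\Big(\frac{R(z)}{R(t)}\Big)^{\gamma}\frac{dt}{z-t},\tag{13}$$

and the positive constants $\kappa(w)=\|\phi_*\|^2$ and $\chi(w)=\int\phi_*$.

**Theorem 3.** *Let $-2<k<-1$ and assume (3). Let $I\subset(w_0,l)$ be a compact interval and let $0<\eta<\min_Iy_-$. Put*

$$\mathcal N=\#\{i:Y_i\le\eta\},\qquad d_N=\operatorname{dist}(ND(w),\mathbb Z),\qquad \Lambda=\theta/N^2=\beta N^{p/(2-p)} .$$

*The following hold as $N\to\infty$, uniformly in $w\in I$.*

**(i)** *For each $\varepsilon>0$ there is $c>0$ with $\mathbb P_N(|\mathcal N-ND|>d_N+\varepsilon)\le e^{-c\Lambda}$.*

**(ii)** *The measure $N^{-1}\sum_{Y_i\le\eta}\delta_{\theta FY_i/(ND)}$ converges weakly in probability to $De^{-z}dz$.*

**(iii)** *For each integer $m$ with $[m,m+1]\subset ND(I)$ there is $w^{(m)}\in I$, with $ND(w^{(m)})=m+\frac12+o(1)$, such that at $w=w^{(m)}+tN/\theta$, for fixed $t$,*

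$$\mathbb P_N(\mathcal N\in\{m,m+1\})\to1,\qquad \mathbb P_N(\mathcal N=m+1)=\frac1{1+e^{\chi(w^{(m)})t}}+o(1).$$

**(iv)** *Let $\Phi(w)$ be the excess of $\mathcal E(\mu)$ over the minimum energy without a wall. For the gas (1) without a wall,*

$$\ln\operatorname{Prob}(x_{\max}\le wL_N)=-\theta\,\Phi(w)-\Lambda\Big[\frac{\kappa(w)}2\,d_N^2+o(1)\Big].\tag{14}$$

In a two-cut log gas, the number of particles in a cut has a discrete Gaussian law and the partition function carries a theta function [16, 17]. By Theorem 3, here the law collapses to a point between the steps, and the theta function is replaced by a chain of parabolas.

## 3. Derivation

### 3.1. Weakly long-ranged interactions $(-1<k<1)$

We condition on distant particles, as in [18], and trap the remaining ones between two reference systems by monotonicity, as is done for tilings in [19]. No solvable reference system is available for general $k$. We therefore compare a reference gas with itself at all dyadic sizes, and use the exact law of its first particle to make the two bounds meet.

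Constants $c,C,K$ depend only on $k$ and, where it appears, $V$. The one macroscopic input is proved in Appendix A.1.

**Lemma 1.** *Let $V$ be admissible and $\tau=\min(N,\theta/N)\ge C$. With probability at least $1-\tau^{-c}$, one has $\sup_y|\mu_N[0,y]-\mu[0,y]|\le\tau^{-c}$.*

On this event $|\mu[0,Y_j]-j/N|\le\tau^{-c}$. For $j\ge2N\tau^{-c}$, (5) then gives

$$X_j\ge K^{-1}j^{1/\gamma},\qquad \Big|\frac{X_j}{c_kj^{1/\gamma}}-1\Big|\le \frac{CN\tau^{-c}}j+\omega(j/N).\tag{15}$$

The second bound holds for small $j/N$, and $\omega(t)\to0$ as $t\to0$.

*The reference gas.* For $\lambda\in[\frac12,2]$ put $f=\lambda^{-2\gamma}$. Let $\mathbb Q^n_\lambda$ be the law of $n$ particles at coupling $b$ in the constant field $v=f/n$. In terms of the gaps $\Delta_1=X_1$ and $\Delta_i=X_i-X_{i-1}$, its weight is

$$e^{\mathcal R(\Delta)}\prod_ie^{-bf\Delta_i},\qquad \mathcal R=\frac{bf}n\sum_i(i-1)\Delta_i-b\sum_{i<j}g(X_j-X_i).\tag{16}$$

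The function $\mathcal R$ is concave, nondecreasing and independent of $\Delta_1$. So $X_1$ is exactly exponential with rate $bf$. By the Harris inequality, the gaps stochastically dominate independent exponentials of that rate.

The substitution $X=\lambda n^{1/\gamma}Y$ turns $\mathbb Q_\lambda^n$ into (2) with $V(y)=y$ and $\theta=b\lambda^{-k}n^{1/\gamma}$. This trap is admissible, with $F=1$ and $\omega(t)=O(t)$ (Appendix A.2). Let $c$ be its exponent in Lemma 1, put $\alpha=\min(c,\gamma)/8$, and define

$$\tau_n=\min(n,\,b\,n^{1/\gamma-1}),\qquad \delta_n=\tau_n^{-\alpha},\qquad m_n=\lfloor\delta_n^4n\rfloor .\tag{17}$$

Doubling $n$ multiplies $\delta_n$ by at most a fixed factor smaller than 1. It multiplies $\delta_n^4n$ by a factor in $[\sqrt2,2]$. For large $\tau_n$, the error in Lemma 1 is at most $\delta_n^7$. Hence for $n\le n'\le2n$, with $\mathbb Q_\lambda^{n'}$-probability at least $1-\delta_n$,

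$$X_j\ge K^{-1}j^{1/\gamma}\quad(j\ge\delta_n^5n),\qquad \Big|\frac{X_j}{\lambda c_kj^{1/\gamma}}-1\Big|\le\delta_n\quad(\delta_n^5n\le j\le2\delta_n^2n).\tag{18}$$

*Comparison at one scale.* We use the Holley–Preston inequality [20]. It says that if probability densities on $\mathbb R^m$ satisfy

$$P(x\vee\tilde x)\,\tilde P(x\wedge\tilde x)\ge P(x)\,\tilde P(\tilde x),$$

then $P$ stochastically dominates $\tilde P$.

Consider two weights (7) with the same $b$. Ordered configurations are closed under $\vee$ and $\wedge$. These operations replace $x_j-x_i$ and $\tilde x_j-\tilde x_i$ by two intermediate numbers with the same sum. Since $g$ is convex, the total pair energy does not increase. The condition therefore holds whenever

$$\tilde X_{m+1}\le X_{m+1}\quad\text{and}\quad \tilde U'\ge U'\ \text{ on }[0,\tilde X_{m+1}).\tag{19}$$

The same argument shows that $\mathbb Q^n_\lambda$ increases stochastically with $\lambda$.

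Write $\tilde{\mathbb P}\preceq_{m,\varepsilon}\mathbb P$ if $\tilde{\mathbb E}\varphi\le\mathbb E\varphi+\varepsilon$ for every nondecreasing function $\varphi(X_1,\dots,X_m)$ with values in $[0,1]$. Put $M=\lceil m/\delta^2\rceil$. Call a configuration **$(\lambda,m,\delta)$-regular** if

- $|X_j/(\lambda c_kj^{1/\gamma})-1|\le\delta$ for $m<j\le M$;
- $X_j\ge K^{-1}j^{1/\gamma}$ for $j>M$;
- $|v|\le K/M$ on $[0,X_{m+1}]$.

**Lemma 2.** *Let $\delta\le\delta_0(k,K)$, and let $\tilde\lambda\le(1-3\delta)\lambda$ with $\lambda,\tilde\lambda\in[\frac12,2]$. If $X$ is $(\lambda,m,\delta)$-regular and $\tilde X$ is $(\tilde\lambda,m,\delta)$-regular, then (19) holds. Consequently, if two laws satisfying (7) with the same $b$ give these events probability at least $1-\varepsilon$, then $\tilde{\mathbb P}\preceq_{m,2\varepsilon}\mathbb P$.*

*Proof.* For $m<j\le M$ we have $\tilde X_j\le(1-\delta)X_j$. For $0\le x<\tilde X_{m+1}$, convexity gives

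$$(\tilde X_j-x)^{-2\gamma}-(X_j-x)^{-2\gamma}\ge\tilde X_j^{-2\gamma}-X_j^{-2\gamma}\ge c\,\delta j^{-2}.$$

These terms contribute at least $c\delta/m$ to $\tilde U'-U'$. For $j>M$ we have $X_j\ge2x$. So those particles and the external forces contribute at least $-C/M\ge-C\delta^2/m$. This proves (19) for small $\delta$.

Every conditional expectation of $\varphi$ given a regular $\tilde X$ is thus at most every one given a regular $X$. The last claim follows. ∎

*Comparison across all scales.*

**Proposition 3.** *Let $\tau_n\ge C$, $N\ge n$ and $\lambda\in[\frac34,\frac54]$. Then*

$$\mathbb Q^n_{\lambda(1-C\delta_n)}\preceq_{m_n,\,C\delta_n}\mathbb Q^N_\lambda\preceq_{m_n,\,C\delta_n}\mathbb Q^n_{\lambda(1+C\delta_n)} .\tag{20}$$

*Moreover, with $\mathbb Q^N_\lambda$-probability at least $1-C\delta_n$,*

$$X_j\ge K^{-1}j^{1/\gamma}\quad(m_n\le j\le N),\qquad \Big|\frac{X_j}{\lambda c_kj^{1/\gamma}}-1\Big|\le C\delta_n\quad(m_n\le j\le m_N).\tag{21}$$

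*Proof.* Put $n_i=2^in$ and choose $r$ with $n_r\le N<n_{r+1}$. By (18), Lemma 2 applies to consecutive sizes in the list $n_0,\dots,n_r,N$, with $m=m_{n_i}\ge m_n$ and $\delta=\delta_{n_i}$. Each step changes $\lambda$ by a factor $(1-3\delta_{n_i})^{\pm1}$ and costs an error $2\delta_{n_i}$. Since $\sum_i\delta_{n_i}\le C\delta_n$, we obtain (20).

For (21), consider the block $m_{n_i}/3\le j\le m_{n_i}$. The upper bounds on this block form a decreasing event, and the lower bounds form an increasing one. So (20) at size $n_i$ transfers both from (18) to $\mathbb Q_\lambda^N$, with error $C\delta_{n_i}$. These blocks cover $[m_n,m_{n_r}]$. The remaining indices are covered by (18) at size $n_r$ with $n'=N$. ∎

Now take $b=b_N$ and fix a small $\delta$. By (15), if $\eta$ is small enough and $m=\lfloor\eta N\rfloor$, then $\mathbb P_N$ and $\mathbb Q^N_{1\pm4\delta}$ are regular with probability tending to 1. Lemma 2 gives

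$$\mathbb Q^N_{1-4\delta}\preceq_{m,\,o(1)}\mathbb P_N\preceq_{m,\,o(1)}\mathbb Q^N_{1+4\delta}.\tag{22}$$

This proves that $b_NX_1$ is asymptotically a unit exponential. Together with (15), it also transfers the first bound in (21) to $\mathbb P_N$.

Combining (22) with (20) gives the reduction used below. For each small $\varepsilon>0$ there is $\tau(\varepsilon)$ such that, whenever $\tau_n\ge\tau(\varepsilon)$ and $n=o(N)$,

$$\mathbb Q^n_{1-\varepsilon}\preceq_{m_n,\,\varepsilon}\mathbb P_N\preceq_{m_n,\,\varepsilon}\mathbb Q^n_{1+\varepsilon}\qquad\text{for all large }N.\tag{23}$$

**Proof of Theorem 1(a).** Fix $b$. By (20), each $X_j$ is tight under $\mathbb Q_\lambda^n$, uniformly in $n$ and in $\lambda\le\frac54$. Couple $\tilde X\le X$ with laws $\mathbb Q^n_{1-\varepsilon}$ and $\mathbb Q^n_{1+\varepsilon}$. We claim that

$$X_j-\tilde X_j\to0\ \text{ in probability as }\varepsilon\to0,\ \text{ uniformly in }n.\tag{24}$$

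Let $h$ and $\tilde h$ be the conditional means of the first particle given the others. The exact exponential law gives

$$\mathbb E(h-\tilde h)=\mathbb E(X_1-\tilde X_1)=O(\varepsilon),$$

which settles $j=1$.

The conditional density of $X_1$ is decreasing, so it is a mixture of uniform laws on intervals $[0,z]$. Its variance is therefore at least $h^2/3$. For $j\ge2$, with conditional covariances,

$$\frac{\partial h}{\partial X_j}\ge b\operatorname{Cov}\big(X_1,(X_j-X_1)^{-2\gamma}\big)\ge\frac{2\gamma b}3X_j^{-2\gamma-1}h^2 .$$

For $j=2$, the moving endpoint only adds a nonnegative term. Also, $h$ decreases with $f$. Integrating along the segment from $\tilde X$ to $X$ gives

$$\frac1{\tilde h}-\frac1h\ \ge\ \frac b3\sum_{j\ge2}\big(\tilde X_j^{-2\gamma}-X_j^{-2\gamma}\big)\ \ge 0.$$

By Markov's inequality, $\mathbb P(\tilde h\le u^2)\le\mathbb P(\tilde X_1\le u)+u=O(u)$. So $1/\tilde h$ is tight, and the left side tends to 0 in probability. Tightness of $X_j$ now gives (24).

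Apply (23) with $n$ fixed and large, and let $b_N\to b$. By (24), $\mathbb E_N\varphi$ converges for every bounded nondecreasing Lipschitz function $\varphi$ of finitely many coordinates, and the limit does not depend on $V$. Such functions determine laws. This defines $\mathcal B_{k,b}$, which is in particular the limit of $\mathbb Q_1^N$.

The almost sure growth follows from (21). That estimate also makes $\sum_{j>J}X_j^{-2\gamma}$ small in probability for large $J$, uniformly in $N$. Up to this small force, the conditional law (7) depends continuously on finitely many outside particles. Hence (7) passes to the limit, with $v=0$.

Conversely, any Gibbs state with the stated growth is $(1,m,\delta)$-regular with probability tending to 1 as $m\to\infty$. It can therefore replace $\mathbb P_N$ in (22) and (23), and so it equals $\mathcal B_{k,b}$. ∎

**Proof of Theorem 1(b).** The energy of $\mathbb Q^n_1$ is coercive, increasing in $\Delta_1$ and strictly convex in the other gaps. Its unique minimiser $\xi^n$ satisfies

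$$\xi^n_1=0,\qquad\sum_{i\le r<j}(\xi_j^n-\xi_i^n)^{-2\gamma}=1-r/n\quad(1\le r<n).$$

In particular, consecutive points are at least 1 apart. As $b\to\infty$, $\mathbb Q^n_\lambda$ concentrates on $\lambda\xi^n$. So (20) yields

$$|\xi^N_j-\xi_j^n|\le Cn^{-\alpha}\xi_j^n\qquad(N\ge n,\ j\le m_n).$$

Thus $\xi_j=\lim_n\xi_j^n$ exists, and (23) gives $X_j\to\xi_j$. The bounds (21) give (8).

For uniqueness, the first $m$ points of any solution of (8) minimise the strictly convex energy in (7) with $v=0$. Letting $b\to\infty$ in the comparison (19) places them between $(1-4\delta)\xi^N$ and $(1+4\delta)\xi^N$, as in (22). Now let $N\to\infty$ and then $\delta\to0$.

For the fluctuations, fix $t$ supported in $\{2,\dots,J\}$ and put $S=\sum_jt_j(X_j-X_1)$. Let $\Sigma$ be the supremum in (9). Define $\Sigma_m^+$ by keeping only the pairs $i<j\le m$ in $\mathcal D$. Define $\Sigma_m^-$ by requiring $u_j=0$ for $j>m$. Compactness and Fatou's lemma give $\Sigma_m^+\downarrow\Sigma$.

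Also $\Sigma^-_m\uparrow\Sigma$. To see this, put $\varphi_i=(1-\xi_i/L)_+$. Telescoping and (8) give

$$\mathcal D(\varphi)\le\frac{k+1}L\sum_{i<j}\frac{\varphi_i-\varphi_j}{(\xi_j-\xi_i)^{k+1}}=\frac{k+1}L .$$

Any $u$ of finite energy can be truncated to a bounded function and then multiplied by $\varphi$. This approximates it in energy by finitely supported functions.

The Brascamp–Lieb inequality [21] states that, for a weight $e^{-W}$ with $W$ convex on a convex domain,

$$\operatorname{Var}S\le\mathbb E\sup_u\,[\,2u\cdot\nabla S-u\cdot(\nabla^2W)u\,].$$

Drop from the Hessian the trap and all pairs not contained in $\{1,\dots,m\}$. The resulting supremum, multiplied by $b_N$, tends to $\Sigma_m^+$ in probability and is bounded by a constant times $X_J^{k+2}$. A tight log-concave family has bounded moments. Hence $\limsup b_N\operatorname{Var}S\le\Sigma_m^+$.

Next condition on $\mathcal F=\sigma(X_1,X_{m+1},X_{m+2},\dots)$. The conditional energy of $(X_2,\dots,X_m)$ is convex. Use $X_j\to\xi_j$ and the first bound in (21). Near $(\xi_2,\dots,\xi_m)$, the gradient and Hessian then converge in probability to those of a function with a nondegenerate minimum there, whose Hessian is the restriction of $\mathcal D$.

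By Laplace's method, with convexity controlling the tails, $\sqrt{b_N}(S-\mathbb E[S|\mathcal F])$ is asymptotically normal with variance $\Sigma_m^-$. The variance decomposition then gives

$$\limsup b_N\operatorname{Var}\mathbb E[S|\mathcal F]\le\Sigma_m^+-\Sigma_m^- .$$

Let $m\to\infty$. Since $b_NX_1$ is tight and log-concave, $\sqrt{b_N}X_1\to0$ in $L^2$, and (9) follows. ∎

**Proof of Theorem 1(c).** Fix a large $a$ and take $n=\lfloor an_*\rfloor$. Then $n=o(N)$, because $\theta/N\to\infty$. Also $\tau_n\to a^{1/\gamma-1}$, and eventually $m_n\ge\sqrt a\,n_*$. So (23) applies.

*Poisson limit.* In (16), condition on all gaps beyond the first $J$, and put $u_i=b\Delta_i$ for $i\le J$. Where all $u_i\ge\eta>0$,

$$0\le\frac{\partial\mathcal R}{\partial u_i}\le\frac{fJ}n+Jb^{2\gamma}\Big[J\eta^{-2\gamma}+\sum_{j>J}\big(b(X_j-X_J)\big)^{-2\gamma}\Big].$$

The gaps dominate independent exponentials, so the last sum is $O(\sum_{j\le n}j^{-2\gamma})=O(n^{1-\gamma})$ in probability. Moreover $b^{2\gamma}n^{1-\gamma}=O(b^\gamma)\to0$.

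Hence $\mathcal R(u)-\mathcal R(1,\dots,1)\to0$ for each positive $u$. By concavity, this difference is at most $o(1)(1+|u|)$. Dominated convergence shows that the $u_i$ become independent exponentials of rate $f$. Letting $\varepsilon\to0$ in (23) proves the Poisson limit.

*Convergence of the profile.* In the variables $Z=bX/n_*$, the weight of $\mathbb Q^n_\lambda$ is

$$\exp\Big(-\frac{fn_*}n\sum_iZ_i-\frac1{n_*}\sum_{i<j}g(Z_j-Z_i)\Big).$$

By the classical mean-field limit [22], $n_*^{-1}\sum_i\delta_{Z_i}$ converges in probability to the unique density $\rho_{a,\lambda}$ of mass $a$ that minimises

$$\frac fa\int z\rho+\frac12\iint g\,\rho\,\rho+\int\rho\ln\rho .\tag{25}$$

This density is positive, and $\ln\rho+fz/a+g*\rho$ is constant. Let $q_{a,\lambda}(t)$ be the point with mass $t$ to its left. Rescaling (25) gives

$$q_{a,\lambda}(t)=\sigma^{-1}q_{a\sigma/f,\,1}(t\sigma/f),\qquad \sigma=f^{1/(1-k)} .$$

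Let $\bar q$ and $\underline q$ be the upper and lower limits of $q_{a,1}$ as $a\to\infty$. For $\lambda>1$ and $a$ large, (20) gives $q_{a',1}(t)\le q_{a,\lambda}(t)$ for all $a'\ge a$. Thus $\bar q$ is finite and

$$\bar q(t)\le\sigma^{-1}\underline q(t\sigma/f).$$

Letting $\lambda\downarrow1$ shows that $\bar q=\underline q=:q$ at every continuity point of the monotone function $\underline q$. At these points, (23) and the same scaling give $Z_{\lceil tn_*\rceil}\to q(t)$ in $\mathbb P_N$-probability.

By (21), $q(t)\sim c_kt^{1/\gamma}$. This proves vague convergence to a measure $\varrho$ that depends only on $k$ and has the stated growth.

*The equation.* Put $\rho_a=\rho_{a,1}$. Gap domination gives $q_{a,1}(t)-q_{a,1}(t')\ge t-t'$ for $t>t'$, that is, $\rho_a\le1$. Its equation then shows that $\rho_a$ is continuous.

Stationarity of (25) under the vector field $\varphi(z)=\min(z/\epsilon,1)$ reads

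$$\frac1\epsilon\int_0^\epsilon\rho_a=\frac1a\int\varphi\rho_a-\frac12\iint\frac{|\varphi(z)-\varphi(z')|}{|z-z'|^{2\gamma}}\rho_a(z)\rho_a(z')\,dz\,dz' .$$

The last term is $O(\epsilon^{1-\gamma})$. So $\rho_a(0)=1$, and

$$\ln\rho_a(z)=-z/a-\int[g(z-z')-g(z')]\rho_a(z')\,dz' .$$

The first bound in (21) gives $\int_L^\infty z^{-2\gamma}\rho_a\le CL^{-\gamma}$ for large $L$, uniformly in $a$. Since $\rho_a\le1$ and $\rho_a\to\varrho$ vaguely, we may pass to the limit. This gives (10). ∎

### 3.2. Strongly long-ranged interactions $(-2<k\le-1)$

For $k<-1$ the kernel is not convex, and the comparison argument fails. We use an energy identity instead. Since $g(0)=0$, we have $H_N=\mathcal E(\mu_N)$. With $\nu=\mu_N-\mu$,

$$\mathcal H:=N^2\big(H_N-\mathcal E(\mu)\big)=N\sum_i\zeta(Y_i)+\frac{N^2}2\iint g\,d\nu\,d\nu .\tag{26}$$

The double integral is a positive multiple of $\int|\hat\nu(q)|^2|q|^{k-1}dq$. The weight (2) is proportional to $e^{-\Lambda\mathcal H}$, with $\Lambda=\theta/N^2$.

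Moving each particle of a bounded configuration by at most $N^{-3}$ changes $\mathcal H$ by $O(1/N)$. Also $\int e^{-\zeta}<\infty$. So if some configuration in a fixed bounded interval has $\mathcal H\le h_0$, then

$$\int e^{-\Lambda\mathcal H}\ge N^{-3N}e^{-\Lambda(h_0+o(1))},\qquad \int_{\mathcal H\ge h}e^{-\Lambda\mathcal H}\le C^Ne^{-(\Lambda-1)h},\tag{27}$$

where the integrals are over $[0,\infty)^N$.

**Proof of Theorem 2.** For $k=-1$, $\mu$ is the law of $\max(0,w+T)$ with $T$ uniform on $[-1,1]$ [9]. Hence $F>0$. For $k<-1$, antisymmetry of $g'$ gives $F=\int\zeta'd\mu=D\zeta'(0)$, which is positive by Appendix A.3. In both cases $\mu$ has an atom at 0.

Taking $h_0=o(N^2)$ in (27) shows that $\mathcal H=o(N^2)$ in probability. Since $\zeta$ grows quadratically, $\mu_N\to\mu$ weakly and in first moment. In particular, $Y_J\to0$ for fixed $J$, and $\bar Y-w\to F$, where $\bar Y=N^{-1}\sum_iY_i$.

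Condition on all gaps of $Y$ beyond the first $J$. Since $|g'(r)|\le1+|r|$, the derivative of $H_N$ in any of the first $J$ gaps is

$$\bar Y-w+O\big(J(1+\bar Y)/N\big).$$

With probability tending to 1, this is at least $F-o(1)$ for all values of these gaps. It equals $F+o(1)$ when they are $O(1/\theta)$. By dominated convergence, these gaps multiplied by $\theta F$ become independent unit exponentials. ∎

**Proof of Theorem 3.** It suffices to work along sequences of wall positions converging in $I$. The parameters in (11)–(13) are continuous in $w$, so the constants below are uniform. Put

$$u=\mathcal N-ND,\qquad\phi_N(y)=\#\{i:Y_i\le y\}-N\mu[0,y].$$

Two integrations by parts turn (26) into

$$\mathcal H=N\sum_i\zeta(Y_i)+\tfrac12\|\phi_N\|^2 .$$

*Step 1: the cost of an excess charge.* Let $\psi=(p-1)|\cdot|^{-s}*\phi_*$. By identity (32) of the Appendix, $\psi=0$ on $[y_-,y_+]$. Since $|\phi_*|\le CR^\gamma$, the function $\psi$ is Hölder continuous with exponent $1-s+\gamma=|\gamma|$.

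Put $\Psi(y)=\int_y^{y_-}\psi$. Then $\Psi$ vanishes on $[y_-,y_+]$, and $\Psi(0)=\int\phi_*\psi=\kappa$. For the inner product of $\|\cdot\|$ we obtain

$$\langle\phi_N,\phi_*\rangle=\int\phi_N\psi=\kappa u+\sum_i\big[\Psi(Y_i)-\kappa\mathbf 1_{Y_i\le\eta}\big].$$

We bound the bracket using Appendix A.3:

- Near 0 it is $O(y)$, while $\zeta\ge cy$.
- At a small distance $d$ outside $[y_-,y_+]$ it is $O(d^{1+|\gamma|})$, while $\zeta\ge cd^{2+|\gamma|}$.
- Away from the support it grows at most linearly, while $\zeta$ is positive and grows quadratically.

So for every $\epsilon>0$ its absolute value is at most $\epsilon\sqrt\zeta+C_\epsilon\zeta$. By Cauchy–Schwarz, the sum is bounded by $\epsilon\sqrt{\mathcal H}+C_\epsilon\mathcal H/N$.

On $\{\mathcal H\le C\}$ we conclude that $\langle\phi_N,\phi_*\rangle=\kappa u+o(1)$. Thus $u$ is bounded there, and

$$\mathcal H=\frac\kappa2u^2+\frac12\|\phi_N-u\phi_*\|^2+N\sum_i\zeta(Y_i)+o(1).\tag{28}$$

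*Step 2: this cost is attained.* Let $n$ be an integer nearest to $ND$, and put $u=n-ND$. Since $\gamma>-\frac12$, we have $\phi_*\in L^2$. Approximate it in $L^2$, and hence in $\|\cdot\|$, by a smooth function $\phi$ on $[0,\infty)$ that equals 1 near $[0,y_-]$ and 0 near $[y_+,\infty)$.

The bulk density $\rho$ in (11) is bounded below. So for large $N$, the function $N\rho+u\phi'$ is at least $cN$ on $[y_-,y_+]$, and it has mass $N-n$. Cut it into cells of unit mass, each of length $O(1/N)$. Place one particle at the barycentre of each cell, and place $n$ particles at 0.

Then $\zeta(Y_i)=0$ for all $i$. The function $\phi_N-u\phi$ is bounded by 1, vanishes outside the cells, and has mean zero on each cell. It therefore tends weakly to 0 in $L^2$. The kernel $|y-z|^{-s}$ is compact on $L^2$ of a bounded interval, so $\|\phi_N-u\phi\|\to0$. Letting $\phi\to\phi_*$, we may take $h_0=\frac\kappa2d_N^2+o(1)$ in (27).

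*Step 3: proof of (i) and (iv).* Since $p>1$, we have $\Lambda\gg N\ln N$. By (27), for each fixed $\epsilon>0$ and all large $N$,

$$\mathbb P_N\big(\mathcal H\ge\tfrac\kappa2d_N^2+h\big)\le e^{-\Lambda h/2}\qquad(h\ge\epsilon).\tag{29}$$

Together with (28), this proves (i).

Since $|u|\ge d_N$, (28) also gives $\min\mathcal H\ge\frac\kappa2d_N^2-o(1)$. So (27) yields

$$\ln\int e^{-\theta H_N}=-\theta\,\mathcal E(\mu)-\Lambda\big[\tfrac\kappa2d_N^2+o(1)\big].$$

Without a wall, $\mathcal H\ge0$ and Step 2 applies with $u=0$. The corresponding bracket is then $o(1)$. The ratio of the two partition functions gives (14).

*Step 4: proof of (ii).* Fix $\eta'\le\eta$ so small that $\zeta'\ge\zeta'(0)/2$ on $[0,\eta']$. By (29), with probability tending to 1 no particle lies in $(\eta',\eta]$.

Label the particles at random. Condition on all but two of them, and on those two lying in $[0,\eta']$. The derivative of $NH_N$ in either position is $\zeta'+o(1)$, uniformly, because $g'$ is continuous and $\mu_N\to\mu$ with first moments.

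After multiplication by $\theta\zeta'(0)/N=\theta F/(ND)$, the two positions therefore become independent unit exponentials. Since $\mathcal N/N-D\to0$, computing the first two moments of a linear statistic proves (ii).

*Step 5: proof of (iii).* On the interval where $ND(w)\in[m,m+1]$, part (i) gives $\mathcal N\in\{m,m+1\}$ with probability tending to 1. Each of these two values dominates at one end of the interval. By continuity they are equally likely at some $w^{(m)}$. Part (i) then forces $ND(w^{(m)})=m+\frac12+o(1)$.

Moving the wall from $w^{(m)}$ by $tN/\theta$ multiplies the weight by a constant times $e^{t\Xi}$, where

$$\Xi=\sum_iY_i-N\int y\,d\mu=-\int\phi_N .$$

Outside the event in (29) with $h=\epsilon$, all particles lie in $[0,y_++1]$, and (28) gives $\|\phi_N-u\phi_*\|^2\le2\epsilon+o(1)$. For functions supported in a fixed interval, $|\int\phi|\le C\|\phi\|$, by Cauchy–Schwarz against the density of constant potential in (31). Hence

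$$\Xi=-\chi u+O(\sqrt\epsilon).$$

The exceptional event contributes $o(1)$ to $\mathbb Ee^{t\Xi}$. This follows from (29), the bound $|\Xi|\le C(N+\mathcal H)$, and $\Lambda\gg N$. So the odds of $m+1$ against $m$ are multiplied by $e^{-\chi t}+o(1)$, which is (iii). ∎

## 4. Conclusions

For $-1<k<1$, one number $b_N$ decides whether the gas at the wall is a lattice, a correlated fluid or a Poisson gas. At fixed temperature in a harmonic trap, only the log gas stays in the correlated case. For $-2<k<-1$, the cost of transferring one particle to the wall exceeds the entropy of the whole gas. This locks the size of the condensate and makes the left tail of $x_{\max}$ oscillate with $N$.

We have not treated $k\ge1$ or the critical wall position $w=l$. It would also be interesting to find closed forms for the lattice (8) and the profile (10), and to know whether $\mathcal B_{k,b}$ has a description by a random operator, as it does for $k=0$.

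## Appendix

### A.1. Proof of Lemma 1

This is a standard truncation argument. Start from

$$g(r)=g(1)+\frac1{\Gamma(k+1)}\int_0^\infty(e^{-t|r|}-e^{-t})\,t^{k-1}dt .$$

For $T\ge2$, put $h_T(r)=\Gamma(k+1)^{-1}\int_T^\infty e^{-t|r|}t^{k-1}dt$ and $g_T=g-h_T\le g$. Then $g_T$ is continuous and $g_T(0)\le CT$.

By (5), $\int e^{-t|y-z|}d\mu(z)\le Ct^{-\gamma}$, so $0\le h_T*\mu\le CT^{\gamma-1}$. For the neutral measure $\nu=\mu_N-\mu$, keeping only $1\le t\le2$ gives $\iint g_T\,d\nu\,d\nu\ge c\|\nu\|^2_{H^{-1}}$. Expanding around $\mu$ with $T=\sqrt N$, we get

$$H_N\ge\mathcal E(\mu)+\int\zeta\,d\mu_N+c\|\nu\|_{H^{-1}}^2-CN^{-(1-\gamma)/2}.$$

Jensen's inequality with respect to $\mu^{\otimes N}$ gives

$$\int e^{-\theta H_N}\ge \exp\big(-\theta\mathcal E(\mu)-C\theta/N-CN\big).$$

Also $\int e^{-\theta\zeta/N}\le\int e^{-\zeta}<\infty$. Hence $\|\nu\|^2_{H^{-1}}\le C\tau^{-(1-\gamma)/2}$ with probability at least $1-e^{-N}$.

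Test $\nu$ against piecewise linear approximations of indicators, with ramps of width $\epsilon$. Since $\mu$ has compact support, this gives

$$\sup_y|\nu[0,y]|\le C\epsilon^{-1/2}\|\nu\|_{H^{-1}}+C\epsilon^\gamma .$$

Optimising in $\epsilon$ proves the lemma. ∎

### A.2. Linear and harmonic traps, $-1<k<1$

The formulas of Pólya and Szegő [23], which also underlie [2, Section 3.2], give for $0<y<\ell$

$$2\gamma A_k\frac d{dy}\int_0^\ell g(y-z)\,z^{\gamma-1}(\ell-z)^\gamma dz=-1,\qquad A_k\frac d{dy}\int_0^\ell g(y-z)\,z^{\gamma}(\ell-z)^\gamma dz=\frac\ell2-y.\tag{30}$$

So $\zeta$ is constant on $[0,\ell]$ for the densities

$$\rho=2\gamma A_k\,y^{\gamma-1}(\ell-y)^\gamma\qquad\text{when }V=y,$$

$$\rho=A_k\,y^{\gamma-1}(\ell-y)^\gamma\big(y+\gamma(\ell-2w)\big)\qquad\text{when }V=\tfrac12(y-w)^2 .$$

Normalisation fixes $\ell$. In the harmonic case the mass increases with $\ell\ge\max(0,2w)$, and the solution has $\ell>2w$ exactly when $w<l$.

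In both cases $\zeta'(\ell+)=0$ and $\zeta$ is convex beyond $\ell$, so (4) holds. Beta integrals give (5), with $F=1$ for the linear trap and

$$F=2\gamma A_kB(\gamma,\gamma+1)\,\ell^{2\gamma}(\ell/2-w)^2=\int V'd\mu$$

for the harmonic trap.

### A.3. The equilibrium measure, $-2<k<-1$

Recall that $s=2\gamma+1\in(0,1)$. Fix $0<y_-<y_+$ and put

$$\Omega(y)=1-(p-1)A_k\int_{y_-}^{y_+}R(z)^\gamma|y-z|^{-s}dz .\tag{31}$$

This function is continuous and vanishes on $[y_-,y_+]$ [23]. Outside, it increases with the distance to the interval. Euler's integral shows that $|\Omega'|$ is a constant multiple of $R^{-\gamma-1}$.

For $t<y_-$, the substitution $z\mapsto1/(z-t)$ turns the vanishing of $\Omega$ into

$$|y-t|^{-s}=(p-1)A_k\int_{y_-}^{y_+}\Big(\frac{R(z)}{R(t)}\Big)^\gamma\frac{|y-z|^{-s}}{z-t}\,dz,\qquad y\in[y_-,y_+].\tag{32}$$

For $t=0$ and any $y>0$, the left side minus the right side equals $y^{-s}\Omega^*(1/y)$, where $\Omega^*$ is (31) for the interval $[1/y_+,1/y_-]$. Euler's integral also gives

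$$\frac d{dy}\Omega^*(1/y)=(y_-y_+)^{-\gamma}y^{s-1}\Omega'(y).$$

Take $\mu$ as in (11), with $D$ as in (12). Then $\zeta''=1-(p-1)|\cdot|^{-s}*\mu$ vanishes on $[y_-,y_+]$. Elsewhere,

$$\zeta''(y)=\int_{J(y)}|\Omega'(t)|\,\big(1-y_0\,y^{-s}t^{s-1}\big)\,dt,\tag{33}$$

where $J(y)$ is the interval joining $y$ to the nearer of $y_\pm$.

Choose $w=y_+-\int(y_+-z)^{p-1}d\mu(z)$, and choose the constant in (4) so that $\zeta=0$ on $[y_-,y_+]$. Then

$$\zeta(0)=\int_0^{y_-}y\,\zeta''(y)\,dy=\int_0^{y_-}|\Omega'(t)|\Big(\frac{t^2}2-\frac{y_0t}p\Big)dt .$$

This vanishes precisely for the $y_0$ in (12), which satisfies $y_0<py_-/2<y_-$. For $y_0=y_-$ it is negative.

By (33), $\zeta''>0$ beyond $y_+$. On $(0,y_-)$, the ratio $\zeta''/\Omega$ increases from $-\infty$ to $1-y_0/y_->0$. So $\zeta$ is first concave and then convex in the hole. It is therefore positive there, and $\zeta'(0)>0$. Equation (33) also gives $\zeta\asymp d^{2+|\gamma|}$ at a small distance $d$ outside either edge.

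For each ratio $y_+/y_->1$, normalisation fixes the scale, because the mass is homogeneous of degree $s$. We obtain a solution of (4), and hence the unique minimiser, for a wall position $w$ that depends continuously on the ratio. Uniqueness makes this dependence injective. Its limits are as follows.

- As the ratio tends to $\infty$, $\mu$ tends to the free profile on $[0,2l]$, and $w\to l$.
- As the ratio tends to 1, we have $D\to1$, $y_0/y_-\to p/2$ and $y_-^s\to2(p-1)/p$. Hence $w\to w_0$.

Thus the family covers exactly $(w_0,l)$. For $w\le w_0$, the measure $\delta_0$ satisfies (4), since $\zeta=y^2/2-wy-y^p/p\ge0$. There $\zeta'(0)=-w>0$.

To see that $D$ is strictly monotone, rescale to $y_-=1$ and $y_+=r$. Then

$$\frac{1-D}D=(p-1)A_k\,(r-1)^sr^{-\gamma}\int_0^1\big(x(1-x)\big)^\gamma\Big(\frac1{y_0}-\frac1{1+(r-1)x}\Big)dx .$$

Increasing $r$ shifts the weight $(r-t)^{-\gamma-1}$ in (12) towards small $t$, so $y_0$ decreases. Every $r$-dependent factor above therefore increases.

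Finally, $\kappa>0$ because the kernel $|y-z|^{-s}$ is strictly positive definite. The potential of $\phi_*$ vanishes on $[y_-,y_+]$ by (32). Integrating it against $R^\gamma$ gives $\int\phi_*(1-\Omega)=0$. Hence $\chi=\int_0^{y_-}\Omega>0$.

## References

1. S. Agarwal, A. Dhar, M. Kulkarni, A. Kundu, S. N. Majumdar, D. Mukamel and G. Schehr, Phys. Rev. Lett. **123**, 100603 (2019).
2. J. Kethepalli, M. Kulkarni, A. Kundu, S. N. Majumdar, D. Mukamel and G. Schehr, *Harmonically confined long-ranged interacting gas in the presence of a hard wall*, arXiv:2107.00524.
3. J. Kethepalli et al., *Edge fluctuations and third-order phase transition in harmonically confined long-range systems*, arXiv:2112.00700.
4. R. L. Frank, P. Ivanisvili and C. Torres-Latorre, *Minimizers for Coulomb gases constrained to a halfspace*, arXiv:2606.20484.
5. S.-S. Byun, Y.-W. Lee and E. Yoo, *Confinement transitions in half-space constrained Riesz gases*, arXiv:2608.11813.
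6. Y. Li and Q. Wang, *Wall pressure and confinement transitions in Riesz gases*, arXiv:2612.48113.
7. J. A. Ramírez and B. Rider, *Diffusion at the random matrix hard edge*, Commun. Math. Phys. **288** (2009).
8. B. Rider and P. Waters, *Universality of the stochastic Bessel operator*, Probab. Theory Relat. Fields **175** (2019).
9. A. Dhar, A. Kundu, S. N. Majumdar, S. Sabhapandit and G. Schehr, Phys. Rev. Lett. **119**, 060601 (2017).
10. M. Lewin, *Coulomb and Riesz gases: the known and the unknown*, J. Math. Phys. **63**, 061101 (2022).
11. J. Boursier, *Decay of correlations and thermodynamic limit for the circular Riesz gas*, arXiv:2209.00396.
12. D. Dereudre and T. Vasseur, *Number-rigidity and β-circular Riesz gas*, Ann. Probab. **51** (2023).
13. L. Peilen and S. Serfaty, *Local laws and fluctuations for super-Coulombic Riesz gases*, arXiv:2511.18623.
14. G. Lambert, *Poisson statistics for Gibbs measures at high temperature*, Ann. Inst. H. Poincaré Probab. Stat. **57** (2021).
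15. D. Padilla-Garza, L. Peilen and E. Thoma, *Emergence of a Poisson process in weakly interacting particle systems*, arXiv:2405.02625.
16. G. Bonnet, F. David and B. Eynard, *Breakdown of universality in multi-cut matrix models*, J. Phys. A **33** (2000).
17. G. Borot and A. Guionnet, *Asymptotic expansion of matrix models in the multi-cut regime*, Forum Math. Sigma **12** (2024).
18. P. Bourgade, L. Erdős and H.-T. Yau, *Edge universality of beta ensembles*, Commun. Math. Phys. **332** (2014).
19. A. Aggarwal and J. Huang, *Edge statistics for lozenge tilings of polygons, II: Airy line ensemble*, arXiv:2108.12874.
20. R. Holley, Commun. Math. Phys. **36**, 227 (1974); C. J. Preston, Commun. Math. Phys. **36**, 233 (1974).
21. H. J. Brascamp and E. H. Lieb, J. Funct. Anal. **22**, 366 (1976).
22. J. Messer and H. Spohn, J. Stat. Phys. **29**, 561 (1982). For singular kernels and noncompact spaces: D. García-Zelada, *A large deviation principle for empirical measures on Polish spaces*, Ann. Inst. H. Poincaré Probab. Stat. **55** (2019).
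23. G. Pólya and G. Szegő, J. Reine Angew. Math. **165**, 4 (1931).
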